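# The Most Efficient Walk for Stochastic Gradient Descent on a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent (SGD) when the data sit on the vertices of a graph and consecutive samples must be equal or adjacent. Efficiency ordering compares two such input sequences through their asymptotic covariance. We determine how well the best input sequence can do, on every connected graph and for every choice of importance weights. For smooth, strongly convex problems with fixed condition number in dimension $d\ge4$, the optimal worst-case error after $T$ steps is asymptotically $\Gamma_n/T$ for walks chosen without looking at the data, and $\Gamma_d/T$ for walks that may use the data. Both statements hold up to a factor $O(\log^4 n)$, where $n$ is the number of vertices. The parameter $\Gamma_m$ is an explicit weighted relative of graph toughness, which measures how cheaply a vertex separator cuts off $m$ pieces. The lower bounds hold for walks with arbitrary memory, all stable non-increasing step sizes and all weighted averages of the iterates. The upper bounds rest on a mean-square Steinitz lemma for graphs. As an application, walks on expanders and on three-dimensional grids match random shuffling with unrestricted access, up to a constant factor.

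## 1 Introduction

Consider the finite-sum problem
$$\theta^*=\arg\min_{\theta\in\mathbb R^d}\Big\{f(\theta)\triangleq\frac1n\sum_{v=1}^nF(\theta,v)\Big\},\tag{1}$$
where $F(\cdot,v)$ is held by vertex $v$ of a connected graph $\mathcal G$. A token carries the iterate along a walk $\{X_t\}$ and performs the update
$$\theta_t=\theta_{t-1}-\frac{\gamma_t}{n\pi_{X_t}}\nabla F(\theta_{t-1},X_t).\tag{2}$$
The probability vector $\pi$ lists the intended visit frequencies. The walk is ours to design.

**Efficiency ordering and shuffling:** Hu, Doshi and Eun [1] showed that an input with smaller asymptotic covariance as a sampler gives (2) a smaller limiting covariance. They gave two applications. On a graph, the non-backtracking walk improves on the simple random walk, though its error generally remains of order $T^{-1/2}$. With unrestricted access to the data, shuffling has zero asymptotic covariance. This leaves a basic question: *how much of the benefit of shuffling can a walk on a given graph obtain?* The covariance cannot answer it, since all inputs with zero covariance are tied.

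**What is known on graphs:** Self-repellent walks make the covariance arbitrarily small [2, 3]. Rotor walks [4] and true self-avoiding walks [5] keep visit counts within $O(1)$ and $O(\sqrt{\log T})$ of their targets, with constants that depend on a base chain. Such estimates convert into SGD guarantees [6, 7]. Repeating a closed tour of length $M\ge n$ with the right frequencies gives error $O(M/T)$. So the order $1/T$ is not new. What has been missing is the optimal coefficient, which can range from $O(1)$ to $n^{3/2}$ even for uniform $\pi$. The corresponding design problem for mixing is the fastest mixing Markov chain [13], whose relaxation time is bounded in terms of vertex expansion [14, 15].

**What is known without a graph:** Random shuffling has error $\tilde O(\sqrt n/T)$ [8], which is tight for that method [9, 11]. Orders computed from the gradients can do better [10]. Their performance is tied to the Euclidean Steinitz constant, recently shown to be $\Theta(\sqrt d)$ [12]. The lower bound of [11] for arbitrary permutations has order $1/T$ and does not grow with $n$ or $d$.

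**Contributions:** We solve the design problem on every graph, up to a polylogarithmic factor.

- We prove a Steinitz lemma for graphs (Theorem 3.3). It produces walks with prescribed frequencies whose partial sums are controlled, in mean square, by a separator parameter $\Gamma_m$.
- We show that $\Gamma_n$ and $\Gamma_d$ give the optimal SGD error without and with information about the data (Theorem 3.4). To our knowledge the lower bounds are new even on the complete graph. There they say that no data-independent order beats shuffling, and that no order at all beats $\sqrt{\min(d,n)}/T$.
- We evaluate the optimum on standard networks and remove the logarithms in several cases (Section 4).

Several ideas in the proofs have earlier sources. Balancing vectors by preserving a spread-out density appears in [17, 18]. Preserving a density by switching directions according to its gradient is the principle of samplers such as [19]. Recursive sparse cuts are standard [20], and hierarchical decompositions were used for load balancing in [21]. Our dithers satisfy Schuchman's condition from quantization theory [22]. Using asymmetric curvature to turn fluctuations into bias follows [9].

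## 2 Modeling setup

**Basic notations:** The graph $\mathcal G$ is connected and undirected, with vertex set $[n]$, $n\ge2$. At each step a *walk* stays in place or crosses one edge. The vector $\pi$ is positive, and
$$a_v\triangleq\frac1{n\pi_v},\qquad\Lambda\triangleq\log_2(2n).$$
We write $|\cdot|$ for the Euclidean norm and for cardinality. The letters $c,C$ denote positive absolute constants. Let $\mathbb H=\{z\in\mathbb R^n:\sum_vz_v=0\}$, let $\Pi$ be the orthogonal projection onto $\mathbb H$, and put $w_v\triangleq a_v\Pi e_v$.

A *field* is a family $g=(g_v)_{v\in[n]}$ of Euclidean vectors with $\sum_vg_v=0$. We set $\|g\|_\infty=\max_v|g_v|$ and $g(z)=\sum_vz_vg_v$. Thus $g(\Pi z)=g(z)$ and $g(w_v)=a_vg_v$.

**Balanced walks:** A *balanced walk* is a stationary process $(X_t,Z_t)_{t\ge0}$ in $[n]\times\mathbb H$ such that $\{X_t\}$ is a walk, $\mathbb E|Z_0|^2<\infty$, and
$$Z_t=Z_{t-1}+w_{X_t}.$$
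For every field, $\sum_{t=1}^Ta_{X_t}g_{X_t}=g(Z_T)-g(Z_0)$. Every function with $\pi$-mean zero has the form $a_vg_v$. So a balanced walk has zero asymptotic covariance in the sense of [1]. Since $Z_T/T\to0$ almost surely, its visit frequencies converge to $\pi$ almost surely.

**Discrepancy:** For a balanced walk, the role of the asymptotic covariance is taken by
$$\Delta(g)^2\triangleq\mathbb E\big[(1+a_{X_1})\,|g(Z_0)|^2\big].$$

## 3 Optimal Efficiency of SGD on a Graph

An *instance* is a problem (1) satisfying the following assumptions.

- **(A1)** Each $F(\cdot,v)$ is $\mu$-strongly convex and $L$-smooth. We put $\kappa=L/\mu$.
- **(A2)** The field $g^*_v\triangleq\nabla F(\theta^*,v)$ satisfies $\|g^*\|_\infty\le\sigma$.

Our upper bounds use the step sizes
$$\gamma_t=\frac2{\mu u_t},\qquad u_t\triangleq2\kappa a_{\max}+\sum_{s=1}^ta_{X_s}.\tag{3}$$
For uniform $\pi$ this is $\gamma_t=2/(\mu(t+2\kappa))$. The first lemma adapts the shifted-iterate argument of [7, 8].

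**Lemma 3.1.** *Run (2) with a balanced walk and the step sizes (3). Then*
$$\limsup_{T\to\infty}T\,\big(\mathbb E|\theta_T-\theta^*|^2\big)^{1/2}\le\frac{13\kappa}{\mu}\Delta(g^*).$$
*If $\pi$ is uniform, then for every $T\ge1$,*
$$\big(\mathbb E|\theta_T-\theta^*|^2\big)^{1/2}\le\frac{4\kappa^2}{T^2}|\theta_0-\theta^*|+\frac{13\kappa}{\mu T}\Delta(g^*).$$

What prevents $\Delta$ from being small? Suppose the boundaries of the sets $A_1,\dots,A_k$ can be crossed only through a set $B$. The crossing rates $\nu_i$ then sum to $O(\pi(B))$. The visit count of $A_i$ drifts by about $|A_i|/(n\nu_i)$ between crossings. Minimizing the Euclidean norm of these drifts over the rates leads to the following quantity.

**Definition 3.2 (Fragility).** For sets $A_1,\dots,A_k\subseteq[n]$, let $b(A_1,\dots,A_k)$ be the minimum of $n\pi(B)$ over sets $B$ that contain an endpoint of every edge leaving any $A_i$. The *fragility of order $m$* is
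$$\Gamma_m=\Gamma_m(\mathcal G,\pi)\triangleq\max\frac{\big(\sum_{i=1}^k|A_i|^{2/3}\big)^{3/2}}{b(A_1,\dots,A_k)}.$$
The maximum is over $1\le k\le m$ and disjoint nonempty sets $A_i$ of size at most $n/2$. ∎

Chvátal's toughness [16] compares the size of a separator with the number of pieces it creates. Fragility also accounts for the sizes of the pieces.

Let $a_{(m)}$ be the $m$-th largest of the $a_v$. For $m'\le m\le n$,
$$\sqrt m\max(1,a_{(m)})\le\Gamma_m\le\frac{\sqrt m}{\pi_{\min}},\qquad\Gamma_m\le\Big(\frac m{m'}\Big)^{3/2}\Gamma_{m'},\qquad\Gamma_m\le4\sqrt m\,\Gamma_1.\tag{4}$$
For the lower bound, take the $m$ singletons of smallest $\pi$-mass. The next bound follows from $(\sum|A_i|^{2/3})^{3/2}\le\sqrt k\sum|A_i|$. To compare with $\Gamma_{m'}$, keep the $m'$ largest sets. For the last bound, some union of the $A_i$ has size between $\frac14\sum|A_i|$ and $n/2$. Also, $\Gamma_m=\Gamma_n$ for $m\ge n$.

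**Theorem 3.3 (Steinitz lemma on graphs).** *Fix $\mathcal G$ and $\pi$.*

*(i) There is a balanced walk such that every field $g$, in every dimension, satisfies*
$$\Delta(g)\le C\Lambda^4\,\Gamma_n\|g\|_\infty.$$

*(ii) For every field $\hat g$ in $\mathbb R^d$ there is a balanced walk such that every field $g$ in $\mathbb R^d$ satisfies*
$$\Delta(g)\le C\Lambda^4\,\Gamma_d\big(\|\hat g\|_\infty+\sqrt n\,\|g-\hat g\|_\infty\big).$$

For the lower bounds we allow much more than balanced walks. A *run* of length $T$ consists of any walk $X_1,\dots,X_T$, any step sizes with $1/(La_{\max})\ge\gamma_1\ge\dots\ge\gamma_T>0$, and any convex weights defining an output $\hat\theta_T$ from $\theta_0,\dots,\theta_T$. The step sizes (3) satisfy this condition. Our main result is the following.

**Theorem 3.4.** *Fix $\mathcal G$ and $\pi$. In the converse statements, let $d\ge4$, $L\ge2\mu$, $T\ge\pi_{\min}^{-6}$ and $\theta_0=(0,\dots,0,\sigma/(3\mu))$.*

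*(i) Oblivious walks. There is a random walk, depending only on $(\mathcal G,\pi)$, for which (2)–(3) satisfies, on every instance,*
$$\limsup_{T\to\infty}T\,\big(\mathbb E|\theta_T-\theta^*|^2\big)^{1/2}\le C\kappa\Lambda^4\,\frac{\sigma\,\Gamma_n}{\mu}.$$
*Conversely, for every random run whose law does not depend on the instance, some instance in a fixed finite family has*
$$\mathbb E|\hat\theta_T-\theta^*|\ge c\,\frac{\sigma\,\Gamma_n}{\mu T}.$$

*(ii) Informed walks. Given a field $\hat g$ with $\|\hat g-g^*\|_\infty\le\sigma/\sqrt n$, there is a random walk, depending only on $(\mathcal G,\pi,\hat g)$, for which (2)–(3) satisfies*
$$\limsup_{T\to\infty}T\,\big(\mathbb E|\theta_T-\theta^*|^2\big)^{1/2}\le C\kappa\Lambda^4\,\frac{\sigma\,\Gamma_d}{\mu}.$$
*Conversely, there is a single instance on which every run has*
$$|\hat\theta_T-\theta^*|\ge c\,\frac{\sigma\,\Gamma_d}{\mu T}.$$

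The upper bounds follow at once from Lemma 3.1 and Theorem 3.3, and for uniform $\pi$ they have the finite-time form given in Lemma 3.1. The lower bounds are proved in Appendix E. Together with Lemma 3.1, they show that Theorem 3.3 is optimal up to the factor $\Lambda^4$ when $d\ge4$.

**Remark 3.5.** An informed walk needs only a warm start. If $|\bar\theta-\theta^*|\le\sigma/(2L\sqrt n)$, then $\hat g_v=\nabla F(\bar\theta,v)-\nabla f(\bar\theta)$ is accurate enough. The converse in (ii) holds even for walks designed with full knowledge of the instance. Since $\pi$ is arbitrary, minimizing the fragility over $\pi$ also identifies the best importance weights, up to the same factor. ∎

**Remark 3.6.** The theorem concerns the plain iteration (2) in the worst case. It does not apply to methods with control variates, and we do not optimize the dependence on $\kappa$. Our walks use memory and knowledge of the whole graph. We prove that they exist and do not claim an efficient or local implementation. ∎

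## 4 Applications: Which Networks Can Shuffle

**Standard networks:** We call $\mathcal G$ a vertex expander if every set $A$ with $|A|\le n/2$ has at least $\psi|A|$ outside neighbors, for a fixed $\psi>0$. Paths and grids below have side length a power of two. In this section constants may depend on $\psi$ and on the grid dimension $p$.

**Proposition 4.1.** *For $d\le n$, the fragility has the following orders. The weights $\pi$ are uniform except in the last row.*

| Graph | Informed: $\Gamma_d$ | Oblivious: $\Gamma_n$ |
|---|---|---|
| Complete graph or vertex expander | $\sqrt d$ | $\sqrt n$ |
| Grid of dimension $p\ge3$ | $n^{1/p}d^{1/2-1/p}$ | $\sqrt n$ |
| Planar grid | $\sqrt n$ | $\sqrt n$ |
| Path | $n$ | $n$ |
| Star | $n\sqrt d$ | $n^{3/2}$ |
| Star, $\pi$ proportional to degree | $\sqrt d$ | $\sqrt n$ |

*In every row except the planar grid, the upper bound of Theorem 3.4(i) holds without the factor $\Lambda^4$.*

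**Walking versus shuffling:** On a bounded-degree expander or a three-dimensional grid, the graph constraint costs an oblivious walk only a constant factor. The error is smaller by a factor of order $\sqrt n$ than the guarantee for a fixed tour. On the planar grid, knowing the gradients gains at most a polylogarithmic factor in the worst case.

**Efficiency versus mixing:** It was observed in [1] that the fastest mixing chain on a graph need not be the best input for SGD. The same mismatch appears when whole networks are compared. With uniform $\pi$, the star supports a reversible chain with relaxation time $O(n)$, while the path requires $\Omega(n^2)$. Yet the best oblivious walk on the star is worse by a factor $\sqrt n$. Reversible chains on the three-dimensional grid have relaxation time $\Omega(n^{2/3})$, yet for oblivious walks this grid is as good as the complete graph.

## 5 Conclusion

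Up to logarithms, the best achievable performance of SGD on a graph is determined by its vertex separators. One parameter covers the $\sqrt n$ of shuffling, the $\sqrt d$ of gradient balancing and the cost of the network. It remains open to reduce the factor $\log^4n$ and to attain the optimum with a local rule.

## Appendix A. Proof of Lemma 3.1

Write $\alpha_t=a_{X_t}$ and $S_t=g^*(Z_t)$, so that $S_t=S_{t-1}+\alpha_tg^*_{X_t}$. Let $\theta_t^\circ=\theta^*-\gamma_tS_t$ and $\varepsilon_t=|\theta_t-\theta_t^\circ|$ for $t\ge0$.

Since $\gamma_t\alpha_t\le1/L$, the map $M_t(\theta)=\theta-\gamma_t\alpha_t\nabla F(\theta,X_t)$ is Lipschitz with constant
$$1-\mu\gamma_t\alpha_t=1-2\alpha_t/u_t\le(u_{t-1}/u_t)^2.$$
Moreover,
$$M_t(\theta^\circ_{t-1})-\theta_t^\circ=(\gamma_t-\gamma_{t-1})S_{t-1}-\gamma_t\alpha_t\big(\nabla F(\theta^\circ_{t-1},X_t)-g^*_{X_t}\big).$$
We have $\gamma_{t-1}-\gamma_t=\frac\mu2\gamma_t\gamma_{t-1}\alpha_t$, so this vector has norm at most $\frac32L\gamma_t\gamma_{t-1}\alpha_t|S_{t-1}|$. Using $u_t/u_{t-1}\le3/2$ gives
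$$u_t^2\varepsilon_t\le u_{t-1}^2\varepsilon_{t-1}+\frac{9\kappa}\mu\alpha_t|S_{t-1}|.$$
Sum over $t$ and apply Cauchy–Schwarz with $\sum_{t\le T}\alpha_t\le u_T$:
$$|\theta_T-\theta^*|\le\frac{u_0^2}{u_T^2}|\theta_0-\theta^*|+\frac{2(|S_0|+|S_T|)}{\mu u_T}+\frac{9\kappa}{\mu u_T^{3/2}}\Big(\sum_{t=1}^T\alpha_t|S_{t-1}|^2\Big)^{1/2}.$$
By stationarity, $|S_0|^2$, $|S_T|^2$ and $T^{-1}\sum_t\alpha_t|S_{t-1}|^2$ have expectation at most $\Delta(g^*)^2$, and they are uniformly integrable in $T$.

For uniform $\pi$ we have $u_0=2\kappa$ and $u_T\ge T$, and Minkowski's inequality gives the second claim. In general, $T/u_T\le n$ always, and $u_T/T\to\sum_v\pi_va_v=1$ almost surely. Uniform integrability then gives the first claim. ∎

## Appendix B. From Densities to Walks

We first choose the approximate law of $Z_t$ and then show that a walk realizes it.

A random vector $Y$ is *stable in direction $w$* if
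$$\mathbb P(Y\in E+rw)\le e^{|r|}\,\mathbb P(Y\in E)$$
for all Borel sets $E$ and all $r\in\mathbb R$. We use four properties.

- The stable directions form a symmetric convex set, because translations can be composed.
- Adding an independent vector preserves stability.
- If $\zeta$ has the Laplace density $e^{-|x|}/2$, then $\zeta w$ is stable in direction $w$.
- If the stable directions span the space, then $Y$ has a positive density with Lipschitz logarithm. Indeed, convolutions with small Gaussians have log-densities with a common Lipschitz constant, and Arzelà–Ascoli applies.

Call a random vector $Y$ in $\mathbb H$ *flat* if it is stable in direction $2\Pi\mathbf 1_A/b(A)$ for every nonempty proper set $A\subset[n]$.

A random vector $D$ is *divisible by $w$* if it has the law of $D'+Uw$, where $U$ is uniform on $[-\frac12,\frac12]$ and independent of $D'$. A *dither* is a random vector in $\mathbb H$ divisible by every $w_v$. One example is $\sum_vU_vw_v$ with independent uniform $U_v$.

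**Lemma B.1.** *Let $Y$ be flat and let $D$ be an independent dither, both square integrable. Then there is a balanced walk with $\Delta(g)^2\le4\,\mathbb E|g(Y+D)|^2$ for every field $g$.*

*Proof.* For each $v$, write $D\overset{d}{=}D_v+Uw_v$, with $Y,D_v,U$ independent. Let $\rho$ and $\rho_v$ be the continuous densities of the flat vectors $Y+D$ and $Y+D_v$. Then
$$\rho(z)=\int_{-1/2}^{1/2}\rho_v(z+rw_v)\,dr.\tag{5}$$
Define the incoming and outgoing masses at $z$ by
$$m_v^-(z)=\pi_v\rho_v(z-w_v/2),\qquad m^+_v(z)=\pi_v\rho_v(z+w_v/2).$$
Since $b(\{v\})\le1/a_v$, a flat vector is stable in direction $2w_v$. So $\rho_v$ varies by a factor at most $e^{1/2}<2$ along the segment in (5), and
$$\tfrac12\pi_v\rho\le m_v^\pm\le2\pi_v\rho.\tag{6}$$
By (5), $\rho$ has continuous derivatives in the spanning directions $w_v$. It is therefore $C^1$, and
$$m_v^+-m_v^-=\pi_v\partial_{w_v}\rho=\tfrac1n\partial_{\Pi e_v}\rho.$$
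As $\Pi\mathbf 1=0$, the vectors $m^-(z)$ and $m^+(z)$ have the same total mass.

Let $A$ be a nonempty proper set, and let $B$ be its set of outside neighbors. Then $b(A)\le n\pi(B)$. Flatness and (6) give
$$m^-(A)-m^+(A)=-\tfrac1n\partial_{\Pi\mathbf 1_A}\rho\le\frac{b(A)}{2n}\rho\le\tfrac12\pi(B)\rho\le m^+(B).$$
Thus $m^-(A)\le m^+(A\cup B)$, which is Hall's condition. By max-flow min-cut, $m^-(z)$ and $m^+(z)$ have a coupling $K_z(v,v')$ supported on pairs of equal or adjacent vertices. Choose the coupling of least Euclidean norm, so that it is measurable in $z$.

Give $(X_0,Z_0)$ the density $m^-_v(z)$. From the state $(v,z)$, choose $v'$ with probability $K_z(v,v')/m_v^-(z)$ and move to $(v',z+w_{v'})$. Then $(X_1,Z_0)$ has density $m^+_v(z)$. Hence $(X_1,Z_1)$ has density $m_v^+(z-w_v)=m_v^-(z)$, and the chain is stationary. The bound on $\Delta$ and the finiteness of $\mathbb E|Z_0|^2$ follow from (6) and $\sum_v\pi_v(1+a_v)=2$. ∎

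## Appendix C. A Dither with Small Covariance

The dither $\sum_vU_vw_v$ typically contributes at least $\sqrt n$ to the discrepancy. This is too much for informed walks, so we need a better one.

**Lemma C.1.** *Let $\mathcal W$ be a set of at most $2n$ vectors in the unit ball of $\mathbb R^p$, where $p\le n$. There is a centered random vector with covariance at most $C\Lambda^3I$ that is stable in every direction $w\in\mathcal W$ and divisible by every $w\in\mathcal W$.*

*Proof.* Put $r=4\sqrt\Lambda$ and
$$K=\{y:|\langle y,w\rangle|\le r\text{ for all }w\in\mathcal W\},\qquad\delta(z)=\operatorname{dist}(z,K).$$
Let $G$ be a standard Gaussian vector. A union bound gives $\mathbb P(G\in K)\ge\mathbb P(\mathcal N(0,1)\le2)$. The Gaussian isoperimetric inequality [23] then yields, for $s\ge0$,
$$\mathbb P(\delta(G)>s)\le\mathbb P(\mathcal N(0,1)>2+s)\le e^{-(2+s)^2/2}.$$

*Step 1: a slowly varying density.* Let
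$$H(z)=\max_{y\in K}\big(\langle y,z\rangle-|y|^2/2\big)=\big(|z|^2-\delta(z)^2\big)/2.$$
This function is convex, even and nonnegative, with $H(0)=0$. It satisfies $|H(z+sw)-H(z)|\le r|s|$ for $w\in\mathcal W$. For a unit vector $\omega$, the tail bound above gives
$$(2\pi)^{-p/2}\int e^{\langle\omega,z\rangle-H(z)}dz=e^{1/2}\,\mathbb Ee^{\delta(G+\omega)^2/2}\le e^{1/2}\,\mathbb Ee^{(\delta(G)+1)^2/2}\le C.$$
Hence $\int(1+\langle\omega,z\rangle^2)e^{-H}\le C(2\pi)^{p/2}$, while $\int e^{-H}\ge(2\pi)^{p/2}$.

Let $N=4(n+2)^2$, and let $\rho_1$ be the density proportional to $(1+H/N)^{-N}$. This function is at least $e^{-H}$. It equals $\mathbb Ee^{-\lambda H}$, where $\lambda$ has the Gamma law with shape and rate $N$. For $\lambda\le1$, convexity gives $\lambda H(z)\ge H(\lambda z)$. So for every $\lambda>0$,
$$\int(1+\langle\omega,z\rangle^2)e^{-\lambda H(z)}dz\le C(1+\lambda^{-p-2})(2\pi)^{p/2}.$$
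Also $\mathbb E\lambda^{-p-2}\le(1-(p+2)/N)^{-p-2}\le2$. Thus $\rho_1$ is well defined and even, with covariance at most $CI$. Since $H\ge0$,
$$\rho_1(z+sw)\le(1+r|s|/N)^N\rho_1(z)\qquad(w\in\mathcal W).$$

*Step 2: a band-limited density.* Let $\psi(y)$ be proportional to $e^{-|y|^2/4}(1-\delta(y))_+$, with $\int\psi^2=1$. Let $\rho_2=|\hat\psi|^2$, using the unitary Fourier transform. This is an even probability density. Since $\delta$ is 1-Lipschitz and $\mathbb P(G\in K)\ge1/2$, Plancherel's identity gives
$$\int\langle\omega,z\rangle^2\rho_2=\int|\partial_\omega\psi|^2\le2\,\mathbb E\big(1+|\langle\omega,G\rangle|/2\big)^2\le C.$$
The characteristic function of $\rho_2$ is $\psi*\psi$. It is integrable, and it vanishes unless $|\langle y,w\rangle|\le2(r+1)\le4r$ for all $w\in\mathcal W$.

Choose $\epsilon=c/\Lambda$ with $c$ small enough that $\epsilon(6+\ln(1+N/\epsilon))\le1$. Take independent $W_1\sim\rho_1$ and $W_2\sim\rho_2$, and set $W=(r/\epsilon)(W_1+W_2)$. Its covariance is at most $C\Lambda^3I$. Its density $\rho$ satisfies
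$$\rho(z+sw)\le(1+\epsilon|s|/N)^N\rho(z)\le e^{|s|}\rho(z),\tag{7}$$
which proves stability. Its characteristic function is integrable and supported where $|\langle y,w\rangle|\le4\epsilon<1$ for all $w\in\mathcal W$.

*Step 3: divisibility.* Fix $z$ and $w\in\mathcal W$. By Fourier inversion, $\varphi(s)=\rho(z+sw)/\rho(z)$ extends to an entire function with $|\varphi(s)|\le C_ze^{4\epsilon|\operatorname{Im}s|}$.

The log-modulus of a bounded holomorphic function on a half-plane is at most the Poisson integral of its boundary values [24]. Apply this to $\varphi(s)e^{\pm4i\epsilon s}$ on the two half-planes. With $\xi$ a standard Cauchy variable and $s=x+iy$, (7) gives
$$\ln|\varphi(s)|\le4\epsilon|y|+\mathbb E\ln\varphi(x+y\xi)\le5\epsilon|s|+N\,\mathbb E\ln\big(1+\epsilon|s||\xi|/N\big).$$
From $\mathbb P(|\xi|>u)\le\min(1,1/u)$ we get $\mathbb E\ln(1+\eta|\xi|)\le\eta+\eta\ln(1+1/\eta)$. By the choice of $\epsilon$, it follows that $|\varphi(s)|\le e^{|s|}$ for $|s|\ge1$. Cauchy's estimate on the circle of radius $j$ now gives
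$$|\partial_w^j\rho(z)|\le j!\,(e/j)^j\rho(z)\le e^j\rho(z)\qquad(j\ge1).$$

For $|x|<2\pi$ we have the classical expansion
$$\frac{x/2}{\sin(x/2)}=1+\sum_{j\ge1}\beta_jx^{2j},\qquad0<\beta_j\le2(2\pi)^{-2j}.$$
Define $\tilde\rho=\rho+\sum_{j\ge1}(-1)^j\beta_j\partial_w^{2j}\rho$. The sum is dominated by $2\sum_{j\ge1}(e/2\pi)^{2j}\rho<\rho/2$. So it converges in $L^1$, and $\tilde\rho\ge0$.

The Fourier transform of $\tilde\rho$ is that of $\rho$ multiplied by $\frac{x/2}{\sin(x/2)}$, where $x=\langle y,w\rangle$. Since $Uw$ has characteristic function $\frac{\sin(x/2)}{x/2}$, the function $\tilde\rho$ is a probability density whose convolution with the law of $Uw$ is $\rho$. ∎

## Appendix D. Proof of Theorem 3.3

For a partition $\mathcal P$ of $[n]$, let $P$ be the matrix that averages over each cell. Say that $\mathcal P$ has *accuracy* $\tau$ if
$$\|(I-P)\mathbf 1_A\|_1\le\tau\,b(A)\qquad\text{for all }A\subseteq[n].$$
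Direct calculation gives
$$\|(I-P)\mathbf 1_A\|_1\le2\sum_{S\in\mathcal P}\min(|S\cap A|,|S\setminus A|).\tag{8}$$
In particular, the partition with one cell has accuracy $2\Gamma_1$.

### D.1 Partitions with few cells

**Lemma D.1.** *For every $k\ge1$ there is a partition with at most $8k\Lambda$ cells and accuracy $16\Lambda^2\Gamma_k/\sqrt k$.*

*Proof.* Put $\tau=8\Lambda\Gamma_k/\sqrt k$, and fix a nonempty set $R\subseteq[n]$. Start with $\mathcal Q=\{[n]\}$ and $B=\emptyset$. Suppose some set $A$ violates
$$\sum_{S\in\mathcal Q}\min\big(|S\cap R\cap A|,\,|(S\cap R)\setminus A|\big)\le\tau\,b(A).\tag{9}$$
Then split every cell of $\mathcal Q$ along $A$, and add to $B$ a set attaining $b(A)$. Repeat until (9) holds for all $A$. The process ends because each step strictly refines $\mathcal Q$.

At the end, $B$ meets every edge between different cells. Each step decreases $\sum_S|S\cap R|\log_2|S\cap R|$ by at least the left side of (9). Therefore
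$$n\pi(B)\le\frac{|R|\log_2n}\tau.$$

Keep the $8k$ cells with the largest intersections with $R$, or all cells if there are fewer. We claim that the other cells contain at most half of $R$.

Suppose not, and let $\nu=|R|/(8k)$. Each other cell contains at most $\nu$ points of $R$, and together they contain more than $4k\nu$. Merge them greedily into groups, closing a group as soon as it contains at least $\nu$ points of $R$. Each closed group contains fewer than $2\nu$ such points, and fewer than $\nu$ are left over. So there are at least $2k\ge k+1$ groups.

At most one group has more than $n/2$ vertices. Choose $k$ of the others. Each has at least $\nu$ vertices, and $B$ meets every edge leaving it. Hence
$$\Gamma_k\ge\frac{k^{3/2}\nu}{n\pi(B)}\ge\frac{\sqrt k\,\tau}{8\log_2n}>\Gamma_k.$$
This contradiction proves the claim.

Now start with $R=[n]$. Run the procedure, output the nonempty intersections of the kept cells with $R$, and remove them from $R$. Repeat with the new $R$, restarting $\mathcal Q$ and $B$. After at most $\Lambda$ rounds, the output sets partition $[n]$. Summing (9) over the rounds and using (8) gives accuracy $2\Lambda\tau$. ∎

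### D.2 Chaining and proof of Theorem 3.3 (i)

Let $\mathcal P_0,\dots,\mathcal P_J$ be partitions with positive accuracies $\tau_0,\dots,\tau_J$, where $\mathcal P_0$ has one cell. They need not be nested. Let $\mathcal P_{J+1}$ consist of singletons, and set
$$Q_j=P_{J+1}P_J\cdots P_j.$$
The columns of $Q_j$ are probability vectors, and at most $|\mathcal P_j|$ of them are distinct. Let $\lambda_0,\dots,\lambda_J$ be positive weights with sum one. The *atoms of level $j$* are the vectors $(2\tau_j/\lambda_j)\Pi q$, where $q$ ranges over the distinct columns of $Q_{j+1}$.

**Lemma D.2.** *A random vector in $\mathbb H$ that is stable in the direction of every atom is flat.*

*Proof.* We have $Q_{j+1}-Q_j=Q_{j+1}(I-P_j)$, $Q_{J+1}=I$ and $\Pi Q_0=0$. Therefore
$$\frac{2\Pi\mathbf 1_A}{b(A)}=\sum_{j=0}^J\lambda_j\cdot\frac{2\tau_j}{\lambda_j}\,\Pi Q_{j+1}\frac{(I-P_j)\mathbf 1_A}{\tau_jb(A)}.$$
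The last fraction has $\ell_1$ norm at most one. So the right side lies in the symmetric convex hull of the atoms. ∎

Let $Y$ be the sum of all atoms, each multiplied by an independent Laplace variable. Then $Y$ is flat. For a probability vector $q$ we have $|g(\Pi q)|\le\|g\|_\infty$. Thus level $j$ contributes at most
$$8\tau_j^2\lambda_j^{-2}|\mathcal P_{j+1}|\,\|g\|^2_\infty\tag{10}$$
to $\mathbb E|g(Y)|^2$. Take $\lambda_j\propto(\tau_j^2|\mathcal P_{j+1}|)^{1/3}$ and $D=\sum_vU_vw_v$. Lemma B.1 gives a balanced walk such that, for all fields,
$$\Delta(g)^2\le C\|g\|_\infty^2\bigg[\Big(\sum_{j=0}^J\big(\tau_j^2|\mathcal P_{j+1}|\big)^{1/3}\Big)^3+\sum_va_v^2\bigg].\tag{11}$$

Now fix $m\le n$ and choose $J$ with $2^{J-1}\le m<2^J$, so that $J\le\Lambda$. For $1\le j\le J$, take $\mathcal P_j$ from Lemma D.1 with $k=2^{j-1}$. For $0\le j\le J$ we may use
$$\tau_j=16\Lambda^2\Gamma_m2^{-(j-1)/2}.$$
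With this choice and (4),
$$\tau_j^2|\mathcal P_{j+1}|\le C\Lambda^5\Gamma_m^2\quad(j<J),\qquad\tau_J^2\le\frac{C\Lambda^4\Gamma_m^2}m,\qquad\sum_{k\le m}a_{(k)}^2\le\sum_{k\le m}\frac{\Gamma_m^2}k\le\Lambda\Gamma_m^2.\tag{12}$$
For $m=n$, substituting (12) into (11) proves (i). ∎

### D.3 Proof of Theorem 3.3 (ii)

If $d\ge n$ or $\hat g=0$, the claim follows from (i) and (4). Otherwise, scale so that $\|\hat g\|_\infty=1$. Use the partitions above with $m=d$. Take $\lambda_J=1/2$ and $\lambda_j=1/(2J)$ for $j<J$. The atoms of level $J$ are then $4\tau_J\Pi e_v$.

Let $V_0$ consist of $d$ vertices with the largest values of $a_v$. By (4), $a_v\le\Gamma_d/\sqrt d\le4\tau_J$ for $v\notin V_0$. Equip $\mathbb H$ with the Euclidean norm
$$|z|_*^2=\tfrac12\big(|\hat g(z)|^2+|z|^2\big),$$
for which $|\Pi e_v|_*\le1$. The atoms of level $J$ and the vectors $w_v$, $v\notin V_0$, all have norm at most $4\tau_J$.

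Apply Lemma C.1 to these vectors, rescaled by $4\tau_J$. We obtain a centered vector $W$ that is stable in the direction of each of them and divisible by each of them. Its covariance for $|\cdot|_*$ is at most $s^2I$, where
$$s^2=C\Lambda^3\tau_J^2\le C\Lambda^7\Gamma_d^2/d.$$
Each of the $d$ coordinates of $z\mapsto\hat g(z)$ has dual norm at most $\sqrt2$. Also $|z|\le\sqrt2|z|_*$. Hence, for every field $g'$,
$$\mathbb E|\hat g(W)|^2\le2ds^2,\qquad\mathbb E|g'(W)|^2\le2s^2\sum_v|g'_v|^2\le2ns^2\|g'\|_\infty^2.\tag{13}$$

Let $Y'$ be the sum of the atoms of levels $j<J$ with independent Laplace coefficients, and let $W'$ be a copy of $W$. With all summands independent, set
$$Y=Y'+W,\qquad D=W'+\sum_{v\in V_0}U_vw_v.$$
Then $Y$ is flat by Lemma D.2, and $D$ is a dither. By (10) and (12), the terms other than $W$ and $W'$ contribute at most $C\Lambda^8\Gamma_d^2\|g\|_\infty^2$ to $\mathbb E|g(Y+D)|^2$. For $W$ and $W'$, write $g=\hat g+(g-\hat g)$ and use (13). Lemma B.1 completes the proof. ∎

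## Appendix E. Proof of the Lower Bounds in Theorem 3.4

We take $\mu=1$ and $\sigma=3$. The general case follows by rescaling $F$, $\theta$ and the step sizes.

### E.1 The instances

Choose sets $A_1,\dots,A_k$ and a separator $B$ attaining $\Gamma_n$ in case (i), and $\Gamma_{d-3}$ in case (ii). Call the attained value $\Gamma$. Keeping the largest sets, as in (4), shows that $\Gamma_{d-3}\ge\Gamma_d/8$. With $p_i=|A_i|/n\le1/2$,
$$\Gamma=\frac{\big(\sum_ip_i^{2/3}\big)^{3/2}}{\pi(B)}\le\frac{\sqrt n}{\pi_{\min}}\le\pi_{\min}^{-2}.$$

We use three fields. The first two are
$$\chi_v=(\mathbf 1_{A_i}(v)-p_i)_{i\le k},\qquad\beta_v=\pi_v(\mathbf 1_B(v)-\pi(B)).$$
The third is any scalar field $q$ with $\frac12\le|q_v|\le1$. One can use pairs $(1,-1)$ and, for odd $n$, one triple $(1,-\frac12,-\frac12)$.

Let $M$ be a $(d-3)\times k$ matrix. In case (ii) it is an isometric embedding. In case (i) its first row consists of independent random signs and its other rows vanish. In both cases $|M\chi_v|\le\|\chi_v\|_1\le2$. Also $\mathbb E|Mz|\ge|z|/\sqrt3$ for all $z$, by Khintchine's inequality in case (i).

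Put $g_v=(M\chi_v,\beta_v,q_v)\in\mathbb R^{d-1}$, so that $\|g\|_\infty\le3$. For $\theta=(x,y)\in\mathbb R^{d-1}\times\mathbb R$, define
$$F(\theta,v)=\Phi(\theta)+\langle g_v,x\rangle,\qquad\Phi(\theta)=\tfrac12|\theta|^2+\tfrac12\operatorname{dist}\big(\theta,\{(x',y'):|x'|\le y'\}\big)^2.$$
These functions are 1-strongly convex and 2-smooth, with $\theta^*=0$ and $g^*=g$. The starting point is $\theta_0=(0,1)$.

Fix a walk and admissible step sizes. We will prove that
$$\mathbb E_M\,y_t\ge c\,\Gamma/T\qquad\text{for every }0\le t\le T.\tag{14}$$
The same bound then holds for the last coordinate of every convex combination of the iterates. In case (ii), $M$ is deterministic and this is the claim. In case (i), average over the random run and select the worst $M$.

### E.2 The last coordinate records fluctuations

Let $h_s=\gamma_sa_{X_s}\le1/2$. For $y\ge0$ we have $\partial_y\Phi=y-\frac12(|x|-y)_+$. By induction $y_s>0$, and
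$$y_s\ge\big(1-\tfrac32h_s\big)y_{s-1}+\tfrac12h_s|x_{s-1}|\ge e^{-5h_s}y_{s-1}+\tfrac14h_s|\theta_{s-1}|.\tag{15}$$
The second inequality uses $1-\frac74h\ge e^{-5h}$ on $[0,\frac12]$.

If $\sum_{s\le t}h_s<4$, then $y_t\ge e^{-20}$ and (14) holds. Otherwise, let $I$ be the shortest final block of $\{1,\dots,t\}$ whose weight $h(I)=\sum_{s\in I}h_s$ is at least $4$. Then $h(I)\le4.5$. By (15),
$$y_t\ge cE,\qquad\text{where }E\triangleq\sum_{s\in I}h_s|\theta_{s-1}|.$$

For a field $\phi$, define
$$S_s(\phi)=\sum_{j\le s}h_j\phi_{X_j},\qquad\operatorname{dev}(\phi)=\min_z\sum_{s\in I}h_s|S_{s-1}(\phi)-z|.$$
At step $s$ the vector $x_s+S_s(g)$ changes by $-h_s\nabla_x\Phi(\theta_{s-1})$. So it moves a total distance at most $2E$ during $I$. Taking $z$ to be its value at the start of $I$ gives $\operatorname{dev}(g)\le E+2h(I)E\le10E$. Hence
$$y_t\ge c\max\{\operatorname{dev}(M\chi),\operatorname{dev}(\beta),\operatorname{dev}(q)\}.\tag{16}$$

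### E.3 Passing to continuous paths

The steps with $\gamma_s<1/(Ta_{\max})$ form a final block and have total weight at most one. Removing them from $I$ leaves an initial block of weight at least three. Within that block, the steps preceded in $I$ by weight at least one have total weight at least one.

Let $z$ attain $\operatorname{dev}(q)$. One of the steps just described, say $s^*$, satisfies $|S_{s^*-1}(q)-z|\le\operatorname{dev}(q)$. Let $I_0=\{s\in I:s<s^*\}$ and $H=h(I_0)\ge1$. These choices do not depend on $M$.

Sum the identity
$$(S_s(q)-z)^2-(S_{s-1}(q)-z)^2=2h_sq_{X_s}(S_{s-1}(q)-z)+h_s^2q_{X_s}^2$$
over $s\in I_0$. This gives $\frac14\sum_{I_0}h_s^2\le\operatorname{dev}(q)^2+2\operatorname{dev}(q)$. Since $\operatorname{dev}(q)\le h(I)^2\le20.25$,
$$\sum_{s\in I_0}h_s^2\le90\operatorname{dev}(q).$$

Let $S^\phi(\xi)$, $0\le\xi\le H$, interpolate the partial sums linearly over $I_0$, giving step $s$ the duration $h_s$. Set
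$$\operatorname{Dev}(\phi)=\min_z\int_0^H|S^\phi(\xi)-z|\,d\xi.$$
If $\|\phi\|_\infty\le2$, then $\operatorname{Dev}(\phi)\le\operatorname{dev}(\phi)+\sum_{I_0}h_s^2$. Thus (16) implies
$$y_t\ge c\max\{\operatorname{Dev}(M\chi),\operatorname{Dev}(\beta)\}.\tag{17}$$

### E.4 Counting visits to the separator

Let $m$ be the number of steps $s\in I_0$ with $X_s\in B$.

*Case 1: $m>2\pi(B)T$.* Let $\omega$ be the length of the range of $S^\beta$. On $I_0$, the numbers $\gamma_s^{-1}$ are non-decreasing and at most $Ta_{\max}$. Summation by parts gives
$$\pi(B)T<\sum_{s\in I_0}\big(\mathbf 1_B(X_s)-\pi(B)\big)=n\sum_{s\in I_0}\frac{S_s(\beta)-S_{s-1}(\beta)}{\gamma_s}\le nTa_{\max}\,\omega.$$
So $\omega\ge\pi_{\min}^2$. The path $S^\beta$ is 1-Lipschitz and crosses an interval of length $\omega$. Therefore
$$\operatorname{Dev}(\beta)\ge\omega^2/4\ge\pi_{\min}^4/4\ge\Gamma/(4T).$$
Now (17) gives (14).

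*Case 2: $m\le2\pi(B)T$.* Let $N_i$ be the number of maximal blocks of $I_0$ on which $\mathbf 1_{A_i}(X_s)$ is constant. A move changes at most two of these indicators, and a move that changes one has an endpoint in $B$. Hence
$$\sum_iN_i\le k+4m\le9\pi(B)T.$$

On each of its $N_i$ blocks, coordinate $i$ of $S^\chi$ is affine, with slope at least $p_i$ in absolute value. On a block of duration $\ell$, its integrated distance from any constant is at least $p_i\ell^2/4$. By Cauchy–Schwarz, the sum over the blocks is at least $p_iH^2/(4N_i)$. Minkowski's integral inequality and then Hölder's inequality give
$$\operatorname{Dev}(\chi)\ge\frac14\Big(\sum_i\frac{p_i^2}{N_i^2}\Big)^{1/2}\ge\frac{\big(\sum_ip_i^{2/3}\big)^{3/2}}{4\sum_iN_i}\ge\frac\Gamma{36T}.$$

Finally, every field satisfies
$$\operatorname{Dev}(\phi)\le\frac1H\int_0^H\!\!\int_0^H|S^\phi(\xi)-S^\phi(\xi')|\,d\xi\,d\xi'\le2\operatorname{Dev}(\phi).$$
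Applying $\mathbb E|Mz|\ge|z|/\sqrt3$ inside the double integral yields $\mathbb E_M\operatorname{Dev}(M\chi)\ge\operatorname{Dev}(\chi)/(2\sqrt3)$. With (17), this proves (14). ∎

## Appendix F. Proof of Proposition 4.1

**Expanders:** Let $|A|\le n/2$, and let $B$ meet every edge leaving $A$. All outside neighbors of $A\setminus B$ lie in $B$. So $|B|\ge\psi(|A|-|B|)$, and $\Gamma_1\le1+1/\psi$. By (4), $\Gamma_d\asymp\sqrt d$.

**Stars:** For uniform $\pi$, take $B$ to be the hub, and take on the order of $d$ groups of leaves, each of size of order $n/d$. Together with (4), this gives $\Gamma_d\asymp n\sqrt d$.

For degree weights, the hub costs $n/2$ and each leaf costs at least $1/2$. A separator for $A$ that omits the hub must contain the whole side of the cut opposite to the hub. So $\Gamma_1\le2$, and $\Gamma_d\asymp\sqrt d$.

For expanders and both stars, use (11) with $J=0$ and $\tau_0=2\Gamma_1$. Since $a_{\max}\le\Gamma_1$, this gives $\Delta(g)\le C\sqrt n\,\Gamma_1\|g\|_\infty\le C\Gamma_n\|g\|_\infty$.

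**Grids and paths:** In the grid of dimension $p$, a set $A$ with $|A|\le n/2$ has at least $c|A|^{1-1/p}$ boundary edges [25]. Degrees are bounded, so
$$b(A_1,\dots,A_k)\ge c\sum_i|A_i|^{1-1/p}.$$
For $p=1$ this gives $\Gamma_d\le Cn$, and half of the path attains that order. For $p\ge2$, Hölder's inequality gives
$$\Big(\sum_i|A_i|^{2/3}\Big)^{3/2}\le n^{1/p}k^{1/2-1/p}\sum_i|A_i|^{1-1/p}.$$
A partition into on the order of $d$ equal dyadic cubes attains this bound up to a constant. If $d<2^p$, half of the grid does.

To remove the logarithms, use the dyadic partitions in (11). Applying the isoperimetric inequality inside each cube, and then (8), shows that cubes of side $s$ have accuracy $Cs$. The corresponding term $\tau_j^2|\mathcal P_{j+1}|$ is at most $Cns^{2-p}$. For $p\ne2$ the sum in (11) is geometric. It gives $\Delta(g)\le C\sqrt n\|g\|_\infty$ for $p\ge3$, and $\Delta(g)\le Cn\|g\|_\infty$ for $p=1$. Lemma 3.1 finishes the proof. ∎
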